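\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{A Short Convergence Proof for Curvature-Aware Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curvature-aware Adam trains Physics-Informed Neural Networks (PINNs) by adding a gated gradient difference to each stochastic gradient. An, Si, Ma, and Yan proved that it reaches a neighborhood of stationarity by solving a recursion for the error of the momentum. We give a shorter proof that has no such recursion. The decrease of the objective in one step is exactly a weighted sum of inner products, one for each past corrected gradient, and a single inequality bounds all of them. The argument recovers the original theorem in full, needs neither unbiased gradients nor a stepsize restriction, and improves the stepsize error from $\mathcal O(\eta)$ to $\mathcal O(\eta^2)$. It also covers the smoothing and bias correction that the original analysis leaves out.
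\end{abstract}

\section{Introduction}
\label{sec:intro}
Adam~\cite{adam} is a standard optimizer for PINNs, whose losses often have rapidly varying curvature. An, Si, Ma, and Yan~\cite{an} adapt it to this geometry with a gradient-difference correction whose strength is set by a secant estimate of the curvature. Their main result~\cite[Theorem~4.1]{an} concerns an $L$-smooth objective $F$ on $\mathbb R^d$ with infimum $F_*>-\infty$, and unbiased stochastic gradients with variance at most $\sigma^2$ and norm at most $G$. It states that, for stepsizes $\eta\le\min(1,1/L)$ and all $T\ge1$,
\begin{equation}
\frac1T\sum_{k=0}^{T-1}\E\|\nabla F(\theta_k)\|^2
\le\frac{C_1\big(F(\theta_0)-F_*+G^2\big)}{\eta T}+C_2\eta+C_3\sigma^2 .
\label{eq:original}
\end{equation}
The positive constants $C_1,C_2,C_3$ depend only on $L$, $G$, $d$, and the parameters $\delta,\beta_1,C_\alpha$ defined in Section~\ref{sec:method}.

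The only proof of \eqref{eq:original} that we know is the original one, and it is built on a recursion for the distance between the momentum and a reference gradient. The concise analyses of Adam-type methods by Guo et al.~\cite{guo} and of normalized SGD by Cutkosky and Mehta~\cite{cm} use the same device. D\'efossez et al.~\cite{defossez} instead expand the momentum into past gradients and treat each one by conditional expectation, which requires decoupling it from the preconditioner. These three works exploit the zero mean of the noise. They do not apply directly here, because the corrected gradient is biased in general.

In this work, we show that \eqref{eq:original} needs neither an error recursion nor decoupling. The tools that we use in their place are known. We expand the momentum as in~\cite{defossez}, average the gradient along the step as Cutkosky, Mehta, and Orabona do~\cite{cmo}, and use the polarization identity as in~\cite{guo} and in the analysis of biased SGD~\cite{as}. The elementary bounds on the preconditioner and the step length are those of~\cite{an}, and we prove them again. Our contribution is the way these tools are combined, which gives the following:
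\begin{itemize}
\item We prove \eqref{eq:original} from the triangle inequality, polarization, and one telescoping sum. No result from the cited papers is used.
\item The same proof works for biased gradients and every $\eta>0$, removes the term $G^2$, and replaces $C_2\eta$ by $C_2\eta^2$.
\item We extend the bound, with the same constants, to the smoothed and bias-corrected algorithm of~\cite{an}, run with a constant stepsize and no weight decay.
\end{itemize}
Section~\ref{sec:method} recalls the method. Section~\ref{sec:why} derives the identity on which the proof rests, and Section~\ref{sec:analysis} contains the estimates.

\section{Curvature-Aware Adam}
\label{sec:method}
Fix $\theta_0\in\mathbb R^d$, $\beta_1,\beta_2\in[0,1)$, and $\eta,\delta>0$, and let $g_k$ be a random estimate of $\nabla F(\theta_k)$. Starting from $m_{-1}=v_{-1}=0$, the iteration analyzed in~\cite{an} is
\begin{equation}
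\begin{aligned}
\tilde g_k&:=g_k+\alpha_k(g_k-g_{k-1}),
&\qquad m_k&:=\beta_1m_{k-1}+(1-\beta_1)\tilde g_k,\\
v_k&:=\beta_2v_{k-1}+(1-\beta_2)\tilde g_k^2,
&\theta_{k+1}&:=\theta_k-\eta D_km_k,
\end{aligned}
\label{eq:method}
\end{equation}
where $D_k:=\operatorname{diag}\big(1/(\sqrt{v_k}+\delta)\big)$ and operations on vectors act entrywise. The first gradient is not corrected, that is, $\tilde g_0=g_0$. We encode this by setting $g_i:=g_0$ and $\theta_i:=\theta_0$ for $i<0$.

In~\cite{an} the gate is $\alpha_k=\alpha_{\mathrm{base}}(1+\tanh(-\kappa_k))$, where $\kappa_k$ is a secant curvature computed from the last two gradients. Here the $\alpha_k$ may be any random variables with
\[
|\alpha_k|\le C_\alpha .
\]
The secant gate satisfies this with $C_\alpha=2\alpha_{\mathrm{base}}$.

\section{Why the momentum need not be tracked}
\label{sec:why}
The proof in~\cite{an} starts from the descent lemma, introduces a corrected full gradient, and splits $m_k$ into three parts. It then derives a recursion for the squared tracking error, estimates its two forcing terms, solves it, and sums the transient caused by $m_{-1}=0$. Two observations let us skip these steps.

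First, the change in $F$ can be written exactly in terms of the average gradient along the step,
\[
z_k:=\int_0^1\nabla F\big(\theta_k+t(\theta_{k+1}-\theta_k)\big)\,dt .
\]
Second, the momentum is $m_k=\sum_{n=0}^kw_n\tilde g_{k-n}$ with nonnegative weights $w_n:=(1-\beta_1)\beta_1^n$. By the fundamental theorem of calculus,
\begin{equation}
F(\theta_k)-F(\theta_{k+1})=\eta\langle z_k,D_km_k\rangle
=\eta\sum_{n=0}^kw_n\langle z_k,D_k\tilde g_{k-n}\rangle .
\label{eq:identity}
\end{equation}

It is therefore enough to show that each $\tilde g_{k-n}$ is close to $z_k$. The error may grow linearly with the age $n$, because the weights decay geometrically:
\begin{equation}
W_k:=\sum_{n=0}^kw_n=1-\beta_1^{k+1}\in[1-\beta_1,1],
\qquad
\sum_{n=0}^\infty w_n(n+1)^2=\frac{1+\beta_1}{(1-\beta_1)^2}.
\label{eq:weights}
\end{equation}
The momentum itself may be far from the gradient in the early iterations, when $W_k$ is small. This only scales down the sum in \eqref{eq:identity}, so there is no transient to estimate.

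\section{Convergence Analysis}
\label{sec:analysis}
We work under two assumptions. Both follow from the hypotheses of~\cite[Theorem~4.1]{an}, the second by taking the expectation of the conditional variance bound assumed there.

\begin{assumption}[Objective]
\label{ass:smooth}
The function $F$ is differentiable, $\nabla F$ is $L$-Lipschitz for some $L>0$, and $F_*:=\inf F>-\infty$.
\end{assumption}

\begin{assumption}[Gradient estimates]
\label{ass:oracle}
There are $G>0$ and $\sigma\ge0$ such that, for every $k$, we have $\|g_k\|\le G$ and $\E\|g_k-\nabla F(\theta_k)\|^2\le\sigma^2$.
\end{assumption}

We use the norm $\rms{X}:=(\E\|X\|^2)^{1/2}$ on random vectors, and the constants
\[
A:=1+2C_\alpha,\qquad c_0:=\frac1{AG+\delta},\qquad h:=\frac{\eta LAG}{\delta}.
\]

\begin{lemma}[Accuracy of past gradients]
\label{lem:past}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:oracle}, for all $0\le n\le k$,
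\[
c_0I\preceq D_k\preceq\frac1\delta I,\qquad
\|\nabla F(\theta_k)-z_k\|\le\frac h2,\qquad
\rms{\tilde g_{k-n}-z_k}\le A\big(\sigma+(n+1)h\big).
\]
\end{lemma}

\begin{proof}
For any vector $z$ we have $\tilde g_j-z=(1+\alpha_j)(g_j-z)-\alpha_j(g_{j-1}-z)$, and hence
\begin{equation}
\|\tilde g_j-z\|\le(1+C_\alpha)\|g_j-z\|+C_\alpha\|g_{j-1}-z\|.
\label{eq:affine}
\end{equation}
Taking $z=0$ gives $\|\tilde g_j\|\le AG$. The moving averages inherit this bound, so $\|m_k\|$ and all entries of $\sqrt{v_k}$ are at most $AG$. This proves the first claim and shows that every step has length at most $\eta AG/\delta=h/L$. By smoothness, for all $i\le k$,
\[
\|\nabla F(\theta_i)-z_k\|\le\int_0^1(k-i+t)h\,dt=\big(k-i+\tfrac12\big)h .
\]
The case $i=k$ is the second claim. Adding the noise gives $\rms{g_i-z_k}\le\sigma+(k-i+\frac12)h$, so \eqref{eq:affine} with $z=z_k$ and $j=k-n$ yields
\begin{equation}
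\rms{\tilde g_{k-n}-z_k}\le A\big(\sigma+(n+\tfrac12)h\big)+C_\alpha h .
\label{eq:age}
\end{equation}
The third claim follows because $C_\alpha\le A/2$.
\end{proof}

Since the steps are bounded, all expectations below are finite.

\begin{theorem}[Convergence for every stepsize]
\label{thm:main}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:oracle}, the iteration \eqref{eq:method} satisfies, for all $\eta>0$ and $T\ge1$,
\begin{equation}
\frac1T\sum_{k=0}^{T-1}\E\|\nabla F(\theta_k)\|^2
\le\frac{C_1\big(F(\theta_0)-F_*\big)}{\eta T}+C_2\eta^2+C_3\sigma^2,
\label{eq:main}
\end{equation}
where
\[
C_1:=\frac4{(1-\beta_1)c_0},\qquad
C_2:=\frac{9A^4L^2G^2}{(1-\beta_1)^3c_0\delta^3},\qquad
C_3:=\frac{4A^2}{(1-\beta_1)c_0\delta}.
\]
In particular, \eqref{eq:original} holds whenever $\eta\le1$.
\end{theorem}

\begin{proof}
By polarization and the bounds on $D_k$, any vectors $z,u$ satisfy
\[
2\langle z,D_ku\rangle
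=\langle z,D_kz\rangle+\langle u,D_ku\rangle-\langle u-z,D_k(u-z)\rangle
\ge c_0\|z\|^2-\frac1\delta\|u-z\|^2 .
\]
Apply this to each term of \eqref{eq:identity} and take expectations. Lemma~\ref{lem:past} gives $\E\|\tilde g_{k-n}-z_k\|^2\le2A^2\big(\sigma^2+(n+1)^2h^2\big)$, so by \eqref{eq:weights},
\begin{equation}
\frac2\eta\,\E\big[F(\theta_k)-F(\theta_{k+1})\big]\ge c_0W_k\,\E\|z_k\|^2-R,
\qquad
R:=\frac{2A^2}{\delta}\left(\sigma^2+\frac{2h^2}{(1-\beta_1)^2}\right).
\label{eq:step}
\end{equation}
Summing over $k<T$ and using $W_k\ge1-\beta_1$ and $F(\theta_T)\ge F_*$, we obtain
\begin{equation}
\frac1T\sum_{k=0}^{T-1}\E\|z_k\|^2
\le\frac1{(1-\beta_1)c_0}\left(\frac{2\big(F(\theta_0)-F_*\big)}{\eta T}+R\right).
\label{eq:sum}
\end{equation}
Finally, $\|\nabla F(\theta_k)\|^2\le2\|z_k\|^2+h^2/2$ by Lemma~\ref{lem:past}. This gives \eqref{eq:main}, because $2R/((1-\beta_1)c_0)=C_3\sigma^2+\frac89C_2\eta^2$, and $c_0\delta\le1\le A$ implies $h^2\le\frac19C_2\eta^2$. For $\eta\le1$ we have $\eta^2\le\eta$, and \eqref{eq:original} follows.
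\end{proof}

The constants depend only on $L,\delta,\beta_1,G,C_\alpha$. The choice $\eta=\Theta(T^{-1/2})$ gives the rate $\mathcal O(T^{-1/2})+\mathcal O(\sigma^2)$ stated in~\cite{an}, so their Theorem~4.1 is now proved in full. The choice $\eta=\Theta(T^{-1/3})$ improves the rate to $\mathcal O(T^{-2/3})+\mathcal O(\sigma^2)$.

The rest of this section is not needed for that result. The implemented method, CA-AdamW~\cite[Algorithm~1]{an}, smooths the gradient difference and corrects the bias of both moments. With a constant stepsize and no weight decay, it differs from \eqref{eq:method} in two ways. First, for some $\beta_a\in[0,1)$ and with $a_{-1}=0$, it uses
\[
\tilde g_k:=g_k+\alpha_ka_k,\qquad a_k:=\beta_aa_{k-1}+(1-\beta_a)(g_k-g_{k-1}).
\]
Second, the update of $\theta_k$ uses $m_k/W_k$ in place of $m_k$, and $D_k$ is formed from $v_k/(1-\beta_2^{k+1})$.

\begin{theorem}[Convergence with smoothing and bias correction]
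\label{thm:full}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:oracle}, this iteration also satisfies \eqref{eq:main} for all $\eta>0$ and $T\ge1$, with the same constants.
\end{theorem}

\begin{proof}
For $i\ge1$ put $q_i:=(1-\beta_a)^2\beta_a^{i-1}$, so that $\sum_iq_i\le1$ and $\sum_iiq_i=1$. Then $a_j=\sum_iq_i(g_j-g_{j-i})$, since on both sides the difference $g_{j-l}-g_{j-l-1}$ has coefficient $\sum_{i>l}q_i=(1-\beta_a)\beta_a^l$. In place of \eqref{eq:affine} we therefore have
\[
\|\tilde g_j-z\|\le(1+C_\alpha)\|g_j-z\|+C_\alpha\sum_{i\ge1}q_i\|g_{j-i}-z\| .
\]
Taking $z=0$ again gives $\|\tilde g_j\|\le AG$. The bias-corrected moments are convex combinations of the $\tilde g_j$ and of the $\tilde g_j^2$, so the bounds on $D_k$ and on the step length are unchanged. Taking $z=z_k$ and using the two sums of the $q_i$ again gives \eqref{eq:age}. Thus Lemma~\ref{lem:past} still holds.

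The right side of \eqref{eq:identity} is now divided by $W_k$, and hence so is the right side of \eqref{eq:step}. The latter becomes at least $c_0\E\|z_k\|^2-R/(1-\beta_1)$. Summing over $k<T$ implies \eqref{eq:sum}, and \eqref{eq:main} follows as before.
\end{proof}

\begin{remark}
For the iteration \eqref{eq:method}, the estimate $W_k\ge1-\beta_1$ costs a factor $1/(1-\beta_1)$, which is avoidable under the hypotheses of~\cite{an}. There, unbiasedness gives $\|\nabla F(\theta_k)\|\le G$ almost surely, so
\[
\|\nabla F(\theta_k)\|^2\le2W_k\|z_k\|^2+\frac{h^2}2+\beta_1^{k+1}G^2 .
\]
Summing \eqref{eq:step} now yields \eqref{eq:main} with each $C_i$ multiplied by $1-\beta_1$ and with the extra term $\beta_1G^2/((1-\beta_1)T)$. The coefficient of $\sigma^2$ becomes $4A^2/(c_0\delta)$. Since $A^2\le3(1+2C_\alpha^2)$, this is at most the coefficient $12(1+2C_\alpha^2)/(c_0\delta)$ obtained in~\cite{an}.
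\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We proved the convergence theorem for curvature-aware Adam by comparing each past corrected gradient with the average gradient along the current step. The gate enters only through \eqref{eq:affine}, which holds because the coefficients of the corrected gradient are bounded and sum to one.

Like the original theorem, our bound holds for every bounded gate and retains a term of order $\sigma^2$. It therefore does not explain the empirical advantage of the secant gate. That question, and the treatment of weight decay, remain for future work.

\end{document}
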